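\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand*{\phi}{\varphi}
\newcommand*{\RR}{\mathbb{R}}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\aid}{\text{\upshape a-id}}
\newcommand*{\cyc}{\mathrm{cyc}}
\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\GM}{GM}

\title{On the Number of Points for Which Sorting Solves\\
Gromov--Wasserstein Assignment Problems on the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For real numbers $x_1<\dots<x_n$ and $y_1<\dots<y_n$ and an exponent $\alpha>0$, consider the assignment problem
\[
\max_{\sigma\in S_n}\ \sum_{i<k}|x_i-x_k|^\alpha\,|y_{\sigma(i)}-y_{\sigma(k)}|^\alpha .
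\]
Beinert, Heiss and Steidl proved that both monotone permutations can fail to be optimal once $n>2+2^\alpha$.
We show that $14$ points suffice for every $\alpha$, and even for every nonzero cost that is a continuous nondecreasing function of the distance and vanishes at zero.
The number $14$ is best possible: for $\alpha\ge2000$ and $n\le13$, a monotone permutation is always optimal.
For $0<\alpha\le2$, we prove that $n>2+2^\alpha$ is the exact condition for failure.
Finally, the monotone permutations miss the maximum by at most a factor $2$, which is sharp for every $\alpha$.
\end{abstract}

\section{Introduction}

M\'emoli's Gromov--Wasserstein (GW) distance \cite{Mem} compares two metric measure spaces through the distances within each of them.
Evaluating it means solving a non-convex quadratic program.
The sliced GW distance \cite{VFC} avoids this by projecting onto lines and matching the projected points in increasing or decreasing order.
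Beinert, Heiss and Steidl \cite{BHS} showed that this sorting step is not always optimal.
For the cost $|s-t|^\alpha$, they gave a counterexample for every number of points $n>2+2^\alpha$, with a gap that grows without bound in $n$.

For $\alpha=2$, Zhang et al.\ \cite{ZGMS} explained this example by duality, and Dumont, Lacombe and Vialard \cite{DLV} found further ones numerically.
In the other direction, monotone matchings are known to be optimal under assumptions on the shape of the data.
This is the case if one point set is equispaced \cite{LS}, if one measure is an affine image of the other \cite{WZ}, and, for $\alpha=2$, for certain measures with two distant components \cite{DLV}.
To our knowledge, the bound $2+2^\alpha$ has been neither lowered nor shown to be necessary.

The contribution of this paper is to replace the exponential bound by the optimal universal constant $14$, to find the exact number of points at which sorting starts to fail for all $\alpha<\log_25$ and all $\alpha\ge2000$, and to determine the largest relative gap.

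\section{Gromov--Wasserstein and Sorting in $\RR$}

Fix a symmetric cost $c\colon\RR\times\RR\to[0,\infty)$ that vanishes on the diagonal.
Let $\mu$ and $\nu$ be the uniform probability measures on $x_1<\dots<x_n$ and $y_1<\dots<y_n$.
Their \emph{Gromov--Wasserstein distance} is
\[
\GW(\mu,\nu)\coloneqq\min_{\pi}\sum_{i,j,k,\ell=1}^n|c(x_i,x_k)-c(y_j,y_\ell)|^2\,\pi_{i,j}\pi_{k,\ell},
\]
where $\pi$ runs through the nonnegative matrices with all row and column sums equal to $1/n$.
Allowing only multiples of permutation matrices gives the \emph{Gromov--Monge} value $\GM(\mu,\nu)$.
After expanding the square, only the mixed term depends on the permutation, and we are left with the \emph{assignment problem}
\[
\max_{\sigma\in S_n}F_\sigma,\qquad
F_\sigma=F_\sigma(x,y)\coloneqq\sum_{i<k}c(x_i,x_k)\,c(y_{\sigma(i)},y_{\sigma(k)}).
\]
Write $\id(i)\coloneqq i$ and $\aid(i)\coloneqq n+1-i$.
We say that \emph{sorting is exact for $n$ points} if
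$\max_\sigma F_\sigma=\max\{F_\id,F_\aid\}$
for all $x,y\in\RR^n$ with strictly increasing components.

\begin{theorem}\label{thm}
Let $c(s,t)=|s-t|^\alpha$ with $\alpha>0$.
\begin{enumerate}[\upshape(i)]
\item Sorting is not exact for any $n\ge14$. The same holds for $c(s,t)=h(|s-t|)$ whenever $h\not\equiv0$ is continuous and nondecreasing with $h(0)=0$.
\item If $\alpha\ge2000$, then sorting is exact if and only if $n\le13$.
\item If $\alpha<\log_25$ or $n\le6$, then sorting is exact if and only if $n\le2+2^\alpha$.
\item We always have $\max_\sigma F_\sigma\le2\max\{F_\id,F_\aid\}$. For no $\alpha$ can the factor $2$ be replaced by a smaller one that is independent of $n$.
\end{enumerate}
\end{theorem}

The ``only if'' part of (iii) is the result of \cite{BHS}.
For $0<\alpha\le2$, the cost is conditionally negative definite, so that $\GW(\mu,\nu)=\GM(\mu,\nu)$, see \cite{ML,Vay}.
Thus sorting always yields the GW distance precisely when $n\le4$ in the case $\alpha=1$, and precisely when $n\le6$ in the case $\alpha=2$.

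Section~\ref{sec:counter} contains all negative assertions of the theorem.
The positive ones are Propositions~\ref{prop:two}, \ref{prop:large}, \ref{prop:six} and~\ref{prop:five}.

\section{Counterexamples with Fourteen Points}\label{sec:counter}

As $F_\sigma$ is continuous in $(x,y)$, a counterexample with repeated components can be perturbed into one with distinct components.
From \cite{BHS} we take the vector $y=(0,0,R,\dots,R)$ and the cyclic shift $\cyc$, which sends $1$ to $2$ and $n$ to $1$.
Let $c(s,t)=h(|s-t|)$ and $h(R)>0$.
Then $F_\sigma=h(R)\sum_{i\in S,\,k\notin S}c(x_i,x_k)$ with $S=\sigma^{-1}(\{1,2\})$.
If $x$ is symmetric about its midpoint, we get $F_\id=F_\aid$ and
\begin{equation}\label{eq:diff}
\frac{F_\cyc-F_\id}{h(R)}=c(x_1,x_2)-c(x_1,x_n)+\sum_{k=3}^{n-1}\bigl[c(x_k,x_n)-c(x_2,x_k)\bigr].
\end{equation}
The example of \cite{BHS} is $x=(0,1,\dots,1,2)$ with $R=1$ and $h(r)=r^\alpha$.
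It has $F_\cyc=2(n-2)$ and $F_\id=n-2+2^\alpha$.
This gives the failure for $n>2+2^\alpha$, and letting $n\to\infty$ gives the sharpness in Theorem~\ref{thm}(iv).
We remove the dependence on the cost by splitting the inner points of $x$ into two groups.

\begin{proposition}
Let $h\not\equiv0$ be continuous and nondecreasing with $h(0)=0$.
Then sorting is not exact for $c(s,t)=h(|s-t|)$ and any $n\ge14$.
\end{proposition}

\begin{proof}
For $a>0$ and $L\ge2a$, let
\[
x\coloneqq\bigl(0,\ \underbrace{a,\dots,a}_{6},\ \underbrace{L/2,\dots,L/2}_{n-14},\ \underbrace{L-a,\dots,L-a}_{6},\ L\bigr).
\]
The right-hand side of \eqref{eq:diff} becomes
\[
7h(a)+5h(L-a)-6h(L-2a)-h(L)+(n-14)\bigl[h(L/2)-h(L/2-a)\bigr].
\]
Take $L=(k+1)a$ with an integer $k\ge1$, and put $h_k\coloneqq h(ka)$.
It suffices to find $a$ and $k$ with $5h_k>h_{k+1}+6h_{k-1}$.
If there were none, then
\[
h_{k+1}-3h_k\ge2(h_k-3h_{k-1})\qquad\text{for all }a>0,\ k\ge1 .
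\]
Since $h_1-3h_0\ge0$, induction would give $h_{k+1}\ge3h_k$.
With $a=R/k$, this reads $h(R+R/k)\ge3h(R)>0$ for all $k$, which contradicts the continuity of $h$.
\end{proof}

For $h(r)=r^\alpha$ with $\alpha\ge1$, an explicit choice is $L=1$ and $a=1-2^{-1/\alpha}$.
Indeed, then $h(1-a)=1/2$ and $h(1-2a)\le h(1-a)^2=1/4$.

\section{The Gap and Large Exponents}

From now on, $c(s,t)=|s-t|^\alpha$.
Put $A_{ik}\coloneqq(x_k-x_i)_+^\alpha$ and $B_{ik}\coloneqq(y_k-y_i)_+^\alpha$.
Separating the pairs whose order is kept by $\sigma$ from the inversions, we obtain
\[
F_\sigma=C+D,\qquad
C\coloneqq\sum_{i,k}A_{ik}B_{\sigma(i)\sigma(k)},\qquad
D\coloneqq\sum_{i,k}A_{ik}B_{\sigma(k)\sigma(i)} .
\]
Reflecting $y$ exchanges $C$ with $D$ and $F_\id$ with $F_\aid$.

\begin{proposition}\label{prop:two}
We have $C\le F_\id$ and $D\le F_\aid$. In particular, $F_\sigma\le F_\id+F_\aid$.
\end{proposition}

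\begin{proof}
Both $A$ and $B$ are nonincreasing in the first index and nondecreasing in the second.
The rearrangement inequality, applied first for each fixed $k$ and then for each fixed $i$, gives
\begin{equation}\label{eq:rearr}
C\le\sum_{i,k}A_{ik}B_{i\sigma(k)}\le\sum_{i,k}A_{ik}B_{ik}=F_\id .
\end{equation}
The bound on $D$ follows by reflection.
\end{proof}

For nonnegative vectors $\xi,\eta$ with at most $m$ entries each, let $[\xi,\eta]$ be their inner product after both are sorted decreasingly and padded with zeros to length $m$.
In the Euclidean norm,
\begin{equation}\label{eq:angle}
[\xi,\eta]\ge\|\xi\|\,\|\eta\|/\sqrt m .
\end{equation}
For vectors consisting of $i$ and $k$ ones, this says $\min\{i,k\}\ge\sqrt{ik/m}$, which is true.
Every sorted vector is a nonnegative combination of such vectors, so \eqref{eq:angle} follows from bilinearity and the triangle inequality.

\begin{proposition}\label{prop:large}
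If $\alpha\ge2000$ and $n\le13$, then sorting is exact.
\end{proposition}

\begin{proof}
Suppose that $F_\sigma>\max\{F_\id,F_\aid\}$.
We normalize $x_1=y_1=0$ and $x_n=y_n=1$, so that $F_\id\ge1$.

\emph{Step 1: $C,D>1/80$.}
Choose an inversion $j<k$, $\sigma(j)>\sigma(k)$, with the largest value of $w\coloneqq(x_k-x_j)(y_{\sigma(j)}-y_{\sigma(k)})$.
There are at most $78$ pairs, so $D\le78w^\alpha$.
Before applying the second inequality in \eqref{eq:rearr}, we may exchange $\sigma(j)$ and $\sigma(k)$ in the row $i=1$.
This shows
\[
F_\id-C\ge(x_k^\alpha-x_j^\alpha)(y_{\sigma(j)}^\alpha-y_{\sigma(k)}^\alpha)\ge w\,(x_k\,y_{\sigma(j)})^{\alpha-1}.
\]
Reflecting both $x$ and $y$, we also get $F_\id-C\ge w\,((1-x_j)(1-y_{\sigma(k)}))^{\alpha-1}$.
We multiply the two bounds and use $x_k(1-x_j)\ge x_k-x_j$ and its analogue for $y$.
Since $D>F_\id-C$, this yields
\[
D^2>w^{\alpha+1}\ge(D/78)^{(\alpha+1)/\alpha}.
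\]
Hence $D>78^{-(\alpha+1)/(\alpha-1)}>1/80$.
The same holds for $C$ by reflection.

\emph{Step 2: approximation by rank-one matrices.}
Let $u(r)\coloneqq(1-r)^\alpha$ and $v(r)\coloneqq r^\alpha$.
For $r,r'\in[0,1]$, we have $r'-r=(1-r)r'-r(1-r')$ and $r(1-r)^{\alpha-1}\le1/(\mathrm e(\alpha-1))$. Therefore
\begin{equation}\label{eq:rank}
0\le u(r)v(r')-(r'-r)_+^\alpha\le\alpha\bigl((1-r)r'\bigr)^{\alpha-1}r(1-r')\le\frac{\alpha}{\mathrm e^2(\alpha-1)^2}\le\frac1{7\alpha}.
\end{equation}
As $u+v\le1$, the sums $\sum_{i,k}u(x_i)v(x_k)$ and $\sum_{i,k}u(y_i)v(y_k)$ are at most $(13/2)^2$. Hence
\begin{equation}\label{eq:idlow}
F_\id\ge\sum_iu(x_i)u(y_i)\,\sum_kv(x_k)v(y_k)-\frac{169}{14\alpha}.
\end{equation}

Partition the indices into $I_1,I_2,I_3,I_4$ according to whether $(x_i,y_{\sigma(i)})$ lies in the lower left, upper right, upper left or lower right quarter of $[0,1]^2$, breaking ties arbitrarily.
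With $\omega\coloneqq\max\{u,v\}$, put
\[
\xi^j\coloneqq(\omega(x_i))_{i\in I_j},\quad
\eta^j\coloneqq(\omega(y_{\sigma(i)}))_{i\in I_j},\quad
P_j\coloneqq\langle\xi^j,\eta^j\rangle,\quad
s\coloneqq\sqrt{P_1P_2},\quad t\coloneqq\sqrt{P_3P_4}.
\]
We have $u(x_i)u(y_{\sigma(i)})\le2^{-\alpha}$ outside $I_1$ and $v(x_i)v(y_{\sigma(i)})\le2^{-\alpha}$ outside $I_2$.
So \eqref{eq:rank} and $P_1+P_2\le13$ give
\[
C\le(P_1+13\cdot2^{-\alpha})(P_2+13\cdot2^{-\alpha})\le s^2+170\cdot2^{-\alpha},
\]
and likewise $D\le t^2+170\cdot2^{-\alpha}$.
Thus $s,t>0.1$ and $s^2+t^2>0.99$.
In particular, no $I_j$ is empty.
The numbers $m\coloneqq\max\{|I_1|,|I_2|\}$ and $m'\coloneqq\max\{|I_3|,|I_4|\}$ therefore satisfy
\[
m+m'\le11,\qquad mm'\le30 .
\]

The rearrangement inequality gives
\[
\sum_iu(x_i)u(y_i)\ge P_1+[\xi^3,\eta^4],\qquad
\sum_kv(x_k)v(y_k)\ge P_2+[\xi^4,\eta^3],
\]
and \eqref{eq:angle} gives $[\xi^3,\eta^4]\,[\xi^4,\eta^3]\ge t^2/m'$.
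By the Cauchy--Schwarz inequality, the product of sums in \eqref{eq:idlow} is at least $(s+t/\sqrt{m'})^2$.
The reflected argument applies to $F_\aid$.
With $\delta\coloneqq0.0061>169/(14\alpha)+340\cdot2^{-\alpha}$, our assumption on $\sigma$ implies
\[
s^2+t^2+\delta>\max\bigl\{(s+t/\sqrt{m'})^2,\ (t+s/\sqrt m)^2\bigr\},
\]
that is,
\begin{equation}\label{eq:st}
\frac{2s}t<\Bigl(1+\frac\delta{t^2}\Bigr)\sqrt{m'}-\frac1{\sqrt{m'}},\qquad
\frac{2t}s<\Bigl(1+\frac\delta{s^2}\Bigr)\sqrt m-\frac1{\sqrt m}.
\end{equation}

\emph{Step 3: the contradiction.}
By symmetry, let $s\ge t$, so that $s>0.7$.
As $m'\le10$ and $t>0.1$, the first inequality in \eqref{eq:st} gives $1.4<2.85\,t+0.2$, whence $t>0.42$.
Both brackets in \eqref{eq:st} are therefore smaller than $\vartheta\coloneqq1.035$.
Multiplying the two inequalities, we find for $G\coloneqq\sqrt{mm'}$ that
\[
4G<(\vartheta m-1)(\vartheta m'-1)\le(\vartheta G-1)^2 .
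\]
Hence $\vartheta>2G^{-1/2}+G^{-1}\ge2\cdot30^{-1/4}+30^{-1/2}>1.037$, which is false.
\end{proof}

\section{Assignment Problems with at Most Six Points}

Sorting is exact for $n\le3$.
Indeed, $S_3$ induces all permutations of the three index pairs.
By the rearrangement inequality, some maximizer therefore matches the two largest distances, and such a permutation is $\id$ or $\aid$.

For $n\ge4$, assume that a maximizer $\sigma$ differs from $\id$ and $\aid$, and consider the planar set $Z\coloneqq\{(x_k,y_{\sigma(k)}):k=1,\dots,n\}$.
A pair of its points is \emph{increasing} or \emph{decreasing} according to the sign of its slope, and both types occur.
Its \emph{area} is that of the axis-parallel rectangle it spans.
We use the odd function
\[
\phi(r)\coloneqq2^{-\alpha}\bigl(|r+1|^\alpha-|r-1|^\alpha\bigr),
\]
which has the sign of $r$.
If a pair $e$ has midpoint $(m_1,m_2)$ and spans a rectangle with sides $2s$ and $2t$, then the \emph{relative coordinates} of $\bm z\in Z$ are $r=(z_1-m_1)/s$ and $r'=(z_2-m_2)/t$.
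We put
\[
g_e(\bm z)\coloneqq\pm\phi(r)\phi(r'),
\]
with the plus sign for increasing and the minus sign for decreasing $e$.
Thus $g_e=1$ on $e$.
Optimality and the values $g_e$ are preserved if we shift, scale or reflect an axis, or exchange the axes.

\begin{lemma}\label{lem:swap}
Every pair $e$ satisfies
\begin{equation}\label{eq:swap}
\sum_{\bm z\in Z\setminus e}g_e(\bm z)\ge0 .
\end{equation}
If $e$ has the largest area among the pairs of its type, then $g_e<1$ on $Z\setminus e$, and $g_e(\bm z)>0$ implies $(1+|r|)(1+|r'|)\le4$.
\end{lemma}

\begin{proof}
Exchanging the ordinates of $e=\{\bm a,\bm b\}$ changes the objective by
\[
-\sum_{\bm z\notin e}\bigl(|z_1-a_1|^\alpha-|z_1-b_1|^\alpha\bigr)\bigl(|z_2-a_2|^\alpha-|z_2-b_2|^\alpha\bigr)
=-(4st)^\alpha\sum_{\bm z\notin e}g_e(\bm z).
\]
So \eqref{eq:swap} is the usual pairwise exchange condition for a maximizer.
If $g_e(\bm z)>0$, then $\bm z$ lies in the same open quadrant around the midpoint as one point of $e$.
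With the other point, it forms a pair of the same type and of area $st(1+|r|)(1+|r'|)$, which is at most $4st$.
For $\bm z\notin e$, we have $|r|\ne1$ and hence $|\phi(r)|<((1+|r|)/2)^\alpha$, and likewise for $r'$. Thus $g_e(\bm z)<1$.
\end{proof}

From now on, $e=\{\bm a,\bm b\}$ is an increasing and $f=\{\bm c,\bm d\}$ a decreasing pair, each of largest area within its type, with $a_1<b_1$ and $c_1<d_1$.
Put
\[
T_f\coloneqq-g_f(\bm a)-g_f(\bm b),\qquad T_e\coloneqq-g_e(\bm c)-g_e(\bm d).
\]
The pairs may share a point.
By \eqref{eq:swap}, we have $\sum_{\bm z\in Z}g_f(\bm z)\ge2$, that is, $2+T_f\le\sum_{\bm z\notin e}g_f(\bm z)$.
Each of these $n-2$ terms is at most $1$, and it is smaller than $1$ outside $e\cup f$.
The same applies to $T_e$, so
\begin{equation}\label{eq:T}
\max\{T_e,T_f\}\le n-4,\qquad\text{with strict inequality if }n\ge5 .
\end{equation}

\begin{proposition}\label{prop:six}
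Sorting is exact for $n=4$ if $\alpha\ge1$, and for $n\in\{5,6\}$ if $\alpha\ge2$.
\end{proposition}

\begin{proof}
Normalize $f=\{(-1,1),(1,-1)\}$ and write $e=\{(m_1,m_2)\pm(s,t)\}$.
With
\[
\varTheta(p,q,s,t)\coloneqq\phi(p+s)\phi(q+t)+\phi(p-s)\phi(q-t),
\]
we have
\begin{equation}\label{eq:Theta}
T_f=\varTheta(m_1,m_2,s,t),\qquad T_e=\varTheta(m_1/s,-m_2/t,1/s,1/t).
\end{equation}

Let $n=4$ and $\alpha>1$.
Then $\phi$ is strictly increasing.
For $p,q\ge0$, the first summand of $\varTheta$ is positive, and the second is either nonnegative or of smaller modulus.
As $\phi$ is odd, $\varTheta>0$ whenever $pq\ge0$.
This applies to one of the two expressions in \eqref{eq:Theta} and contradicts \eqref{eq:T}.
The case $\alpha=1$ follows by continuity in $\alpha$.

Let $n\in\{5,6\}$ and $w\coloneqq\alpha/2\ge1$.
If $\phi$ is replaced by the identity, the expressions in \eqref{eq:Theta} become $2(m_1m_2+st)$ and $2(1-m_1m_2)/(st)$.
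At least one of these is $\ge2$.
Hence some $T\in\{T_e,T_f\}$ has the form
\[
T=\phi(r_1)\phi(r_1')+\phi(r_2)\phi(r_2'),\qquad r_1r_1'+r_2r_2'\ge2 .
\]
We show that $T\ge2$, contrary to \eqref{eq:T}.
For $U\coloneqq(1+|r|)^2/4$, we have $|\phi(r)|=U^w-(U-|r|)^w$, and so
\[
|r|^w\le|\phi(r)|\le\min\{U^w,\ w|r|U^{w-1}\}.
\]
If both products $r_ir_i'$ are nonnegative, then $T\ge2$ by convexity.
Otherwise, let $r_2r_2'=-\zeta<0$.
The corresponding point has a positive value of $g$, so Lemma~\ref{lem:swap} gives $(1+|r_2|)(1+|r_2'|)\le4$.
Therefore $\zeta\le1$ and
\[
T\ge(2+\zeta)^w-\min\{1,w^2\zeta\}.
\]
For $w\ge2$, this is at least $3$.
For $w\le2$, note that $(2+\zeta)\ln(2+\zeta)-3\zeta$ decreases on $[0,1]$ and is positive at $1$. Hence
\[
(2+\zeta)^w\ge2+\zeta+(w-1)(2+\zeta)\ln(2+\zeta)\ge2+\zeta+3(w-1)\zeta\ge2+w^2\zeta .\qedhere
\]
\end{proof}

The remaining case is $n=5$ with $\log_23\le\alpha\le2$.
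It requires finer bounds on $\phi$ and on
\[
\psi(r)\coloneqq\phi(1+2r)=(1+r)^\alpha-r^\alpha,\qquad r\ge0 .
\]

\begin{lemma}\label{lem:phi}
Let $\log_23\le\alpha\le2$.
Then $\phi$ and $\psi$ are strictly increasing and concave on $[0,\infty)$, and $\psi(r)\ge r+\frac12$ on $[0,2]$.
For $r\in[0,1]$,
\[
r\le\phi(r)\le\alpha2^{1-\alpha}r\le\tfrac43r,\qquad
\phi'(r)\ge\tfrac34,\qquad
\psi(r)\ge1+\phi(r)\ge1+r .
\]
\end{lemma}

\begin{proof}
The function $\phi$ is continuously differentiable with $\phi'>0$.
For $r>0$, $r\ne1$, the sign of $\phi''(r)$ is that of $(r+1)^{\alpha-2}-|r-1|^{\alpha-2}\le0$.
Moreover, $\phi(0)=0$, $\phi(1)=1$, $\phi'(0)=\alpha2^{1-\alpha}$, $\phi'(1)=\alpha/2$, and
\[
\psi(2)=2^\alpha\bigl((3/2)^\alpha-1\bigr)\ge3\bigl((3/2)^{3/2}-1\bigr)>5/2 .
\]
Concavity now gives all claims except $\psi\ge1+\phi$.
With $\zeta\coloneqq(1-r)/(1+r)$, this one reads
$(1+\zeta)^\alpha+(1-\zeta)^\alpha\le2^\alpha-1+\zeta^\alpha$.
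The left-hand side is a power series in $\zeta^2$ with nonnegative coefficients.
It is thus at most $2+(2^\alpha-2)\zeta^2\le2+(2^\alpha-3)+\zeta^\alpha$.
\end{proof}

\begin{proposition}\label{prop:five}
Sorting is exact for $n=5$ if $\log_23\le\alpha\le2$.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:phi} throughout.
Call $\bm b$ a \emph{corner} if it lies above and to the right of both points of $f$.
Likewise, $\bm a$ is a corner if it lies below and to the left of $f$, the point $\bm c$ if it lies above and to the left of $e$, and $\bm d$ if it lies below and to the right of $e$.
If $e$ and $f$ share a point, their three points form one of the patterns $213$, $132$, $231$, $312$, and there is a corner.

\medskip
\noindent\textbf{Case 1: there is no corner.}
Then $e$ and $f$ are disjoint.
If $b_1>d_1$, the absence of corners forces in turn $c_2>b_2$, $a_1<c_1$ and $d_2<a_2$.
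If $b_1<d_1$, we get the same configuration with the axes exchanged.
After scaling, we may thus assume
\[
(a_1,c_1,d_1,b_1)=(-\gamma_1,0,1,1+\gamma_3),\qquad
(d_2,a_2,b_2,c_2)=(-\gamma_4,0,1,1+\gamma_2)
\]
with $\gamma_i>0$.
Indices are taken modulo $4$.
Comparing the areas of $\{\bm a,\bm c\}$ and $\{\bm d,\bm b\}$ with that of $e$, and those of $\{\bm c,\bm b\}$ and $\{\bm a,\bm d\}$ with that of $f$, we get
\begin{equation}\label{eq:gamma}
\gamma_i\gamma_{i+1}\le1+\gamma_{i+2}.
\end{equation}
Moreover, $T_f=\vartheta_1+\vartheta_3$ and $T_e=\vartheta_2+\vartheta_4$, where
\[
\vartheta_i\coloneqq\psi(\gamma_i)\,\phi\Bigl(\frac{1+\gamma_{i+1}-\gamma_{i-1}}{1+\gamma_{i+1}+\gamma_{i-1}}\Bigr).
\]
We show that $\max\{T_e,T_f\}\ge1$, contrary to \eqref{eq:T}.
This claim and \eqref{eq:gamma} are invariant under cyclic shifts of the indices.

Suppose first that some $\vartheta_i$ is negative, say $\epsilon\coloneqq\gamma_3-\gamma_1-1>0$.
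Then \eqref{eq:gamma} gives $\gamma_4<1$ and $\gamma_2<1+\gamma_4$.
If $\gamma_2\le1$, then
\[
T_f\ge\frac{(1+\gamma_2-\gamma_4)+2(1+\gamma_4-\gamma_2)}{1+\gamma_2+\gamma_4}\ge1 .
\]
If $\gamma_2>1$, then $\gamma_3<2$ by \eqref{eq:gamma}, so $\epsilon<1$.
From $\psi(\gamma_4)\le\psi(1)\le\psi(\gamma_2)$, we obtain
\[
T_e\ge\psi(1)\,\frac{2+\epsilon-\frac43\epsilon}{2\gamma_3-\epsilon}\ge\frac{4-\frac23\epsilon}{4-\epsilon}\ge1 .
\]

Now let all $\vartheta_i$ be nonnegative.
If all $\gamma_i\le2$, then $\psi(\gamma_i)\ge\gamma_i+\frac12$ yields
\begin{align*}
(1+\gamma_2+\gamma_4)\,T_f&\ge1+\gamma_1+\gamma_3+(\gamma_1-\gamma_3)(\gamma_2-\gamma_4),\\
(1+\gamma_1+\gamma_3)\,T_e&\ge1+\gamma_2+\gamma_4-(\gamma_1-\gamma_3)(\gamma_2-\gamma_4),
\end{align*}
and the claim follows by addition.
Otherwise, let $\gamma_3>2$ be the largest $\gamma_i$.
Then $\gamma_1\ge\gamma_3-1>1$, and \eqref{eq:gamma} gives $\gamma_4\le\frac32$ and $\gamma_2\le\frac54$.
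Hence $T_f\ge4/(1+\gamma_2+\gamma_4)>1$.

\medskip
\noindent\textbf{Case 2: there is a corner.}
By reflections and scaling, we may assume
\[
\bm c=(0,1),\qquad\bm d=(1,0),\qquad\bm b=(1+p,1+q),\qquad p,q>0 .
\]
Call the other two points of $Z$ \emph{free}.
Since $g_f(\bm b)=-\psi(p)\psi(q)$, Lemma~\ref{lem:swap} gives
\begin{equation}\label{eq:free}
0<\psi(p)\psi(q)-1<g_f(\bm z)<1\qquad\text{for both free points }\bm z .
\end{equation}
In particular, $p,q<1$ and $(1+p)(1+q)\le\psi(p)\psi(q)<2$.
By the same lemma, a free point $\bm z=(\xi,\eta)$ is either \emph{low}, meaning
\[
\xi>\tfrac12,\qquad\eta<\tfrac12,\qquad\xi(1-\eta)\le1,
\]
or \emph{high}, meaning the same with $\xi$ and $\eta$ exchanged.
A low point is \emph{inner} if $\xi<(1+p)/2$, and a high point is inner if $\eta<(1+q)/2$.
Exchanging the axes swaps low with high, $\bm c$ with $\bm d$, and $p$ with $q$.

\emph{Step 1: every low inner point satisfies $\eta<-2q$.}
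We have $g_f(\bm z)=\phi(2\xi-1)\phi(1-2\eta)$ and $0<\phi(2\xi-1)<\phi(p)\le\psi(p)-1<1$.
By \eqref{eq:free} and concavity,
\[
\phi(1-2\eta)>\frac{\psi(p)\psi(q)-1}{\psi(p)-1}\ge2\psi(q)-1\ge\psi(2q)=\phi(1+4q).
\]

\emph{Step 2: exchanging $\bm b$ with a low point.}
Let $\bm z=(\xi,-\tau)$ be low with $\tau>0$, so that $\xi,\tau<1$.
Consider the increasing pair $e'\coloneqq\{\bm z,\bm b\}$ with sides $L\coloneqq1+p-\xi$ and $H\coloneqq1+q+\tau$. Then
\begin{equation}\label{eq:cd}
g_{e'}(\bm c)=-\psi\Bigl(\frac\xi L\Bigr)\phi\Bigl(1-\frac{2q}H\Bigr),\qquad
g_{e'}(\bm d)=\phi\Bigl(\frac{\xi-1+p}L\Bigr)\phi\Bigl(1-\frac{2\tau}H\Bigr).
\end{equation}
A high point that is not inner lies above and to the left of the midpoint of $e'$, so
\begin{equation}\label{eq:high}
g_{e'}(\bm z')<0\qquad\text{if $\bm z'$ is high and not inner.}
\end{equation}
We claim that
\begin{equation}\label{eq:deep}
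g_{e'}(\bm c)+g_{e'}(\bm d)\le-1\qquad\text{if }\tau\ge2q .
\end{equation}
Put $\lambda\coloneqq1-\phi(1-2q/H)\le2q/(1+3q)$.
Concavity gives $0\le\phi(1-2\tau/H)\le1-2\lambda$.
Let $\kappa\coloneqq\xi/(1+p)$ and $r\coloneqq\xi/L=\kappa/(1-\kappa)$.
If $\kappa\ge\frac12$, then $\psi(r)\ge2$.
As $\xi-1+p<L$, the sum in \eqref{eq:deep} is then at most $-2(1-\lambda)+(1-2\lambda)=-1$.

Let $\kappa<\frac12$.
For $\varrho\coloneqq(1-\xi)/\xi\in(0,1)$, we have
\[
g_f(\bm z)\le\bigl(\xi^\alpha-(1-\xi)^\alpha\bigr)(1+\tau)^\alpha\le1-\varrho^\alpha\le1-\varrho^2 .
\]
So \eqref{eq:free} gives $(1+p)(1+q)\le2-\varrho^2\le3/(1+\varrho)=3\xi$.
Thus $\kappa\ge(1+q)/3$, which implies $q<\frac12$ and $\kappa\ge q$.
Put $r'\coloneqq(\kappa-q)/(1-\kappa)\in[0,r]$.
Since $q<(1-p)/(1+p)$, we have $(\xi-1+p)/L\le r'$. Therefore
\begin{align*}
-g_{e'}(\bm c)-g_{e'}(\bm d)-1
&\ge(1+\phi(r))(1-\lambda)-\phi(r')(1-2\lambda)-1\\
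&=(\phi(r)-\phi(r'))(1-2\lambda)-\lambda(1-\phi(r))\\
&\ge\frac{3q}{4(1-\kappa)}\cdot\frac{1-q}{1+3q}-\frac{2q}{1+3q}\cdot\frac{1-2q}{3(1-\kappa)}\ \ge0 .
\end{align*}
This proves \eqref{eq:deep}.

\emph{Step 3: there is no inner point.}
An inner point forms with $\bm b$ an increasing pair of area greater than $(1+p)(1+q)/2$.
This exceeds the areas of $\{\bm c,\bm b\}$ and $\{\bm d,\bm b\}$.
So if an inner point exists, then $\bm a$ is free, and we may assume that $\bm a$ is low.

Suppose that some low point is inner.
If $\bm a$ itself is inner, then $a_2<-2q$ by Step~1.
If not, $e$ has width at most $(1+p)/2$ and, by Step~1, area greater than $(1+p)(1+3q)/2$, so again $a_2<-2q$.
Now \eqref{eq:deep} with $e'=e$ and \eqref{eq:swap} force $g_e\ge1$ at the other free point.
This contradicts Lemma~\ref{lem:swap}.

Otherwise, $\bm a$ is not inner, and the other free point is high and inner.
After exchanging the axes, we have a low inner point $\bm z$ and a high point that is not inner.
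Then Step~1, \eqref{eq:high} and \eqref{eq:deep} contradict \eqref{eq:swap} for $e'=\{\bm z,\bm b\}$.

\emph{Step 4: the contradiction.}
If both free points are low, then they and $\bm d$ lie below and weakly to the right of the midpoint of $\{\bm c,\bm b\}$, with $\bm d$ strictly to the right.
This pair then violates \eqref{eq:swap}.
By symmetry, the free points are not both high either.
So there are a low point $\bm z=(\xi,\eta)$ and a high point $\bm z'$, and we may assume $q\le p$.

Let $\eta<0$.
For $e'=\{\bm z,\bm b\}$, formula \eqref{eq:cd} gives $L^\alpha g_{e'}(\bm d)\le p^\alpha$ and
\[
-L^\alpha g_{e'}(\bm c)\ge\bigl((1+p)^\alpha-1\bigr)\frac{1-q}{1+q}=p^\alpha\,\psi(1/p)\,\frac{1-q}{1+q}\ge p^\alpha .
\]
For $q\le\frac13$, the last step follows from $\psi(1/p)\ge2$.
For $q>\frac13$, we have $p<\frac12$ and thus $\psi(1/p)\ge\frac52$, while $(1+q)^2<2$ gives $(1-q)/(1+q)>\sqrt2-1>\frac25$.
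Together with \eqref{eq:high}, this contradicts \eqref{eq:swap}.

Let $\eta>0$.
We reassign the ordinates of $\bm c,\bm d,\bm b$ so that these points become $(0,1+q)$, $(1,1)$, $(1+p,0)$.
Put $P\coloneqq(1+p)^\alpha-1=p^\alpha\psi(1/p)\ge2p^\alpha$ and $Q\coloneqq(1+q)^\alpha-1\ge2q^\alpha$.
The contribution of the pairs within the triple changes by
\[
P+Q+PQ-q^\alpha P-p^\alpha Q\ge P+Q>\alpha(p+q).
\]
Let $X_0,X_1,X_2$ be the $\alpha$th powers of the distances from $\xi$ to $0,1,1+p$, and $Y_0,Y_1,Y_2$ those from $\eta$ to $0,1,1+q$.
The contribution of the pairs joining $\bm z$ to the triple changes by
\[
(X_0-X_2)(Y_2-Y_1)-(X_2-X_1)(Y_1-Y_0).
\]
The first product is nonnegative because $\xi\ge(1+p)/2$ and $\eta<1$.
By convexity, $X_2-X_1$ decreases in $\xi$, and it equals $\phi(p)$ at $\xi=(1+p)/2$.
Also $Y_1-Y_0=\phi(1-2\eta)>0$.
The change is therefore at least $-\phi(p)\phi(1-2\eta)\ge-\phi(p)$.
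For $\bm z'$, the same computation with the axes exchanged gives the lower bound $-\phi(q)\phi(1-2z_1')$.
This is at least $-(2^\alpha-1)\phi(q)$, since a high point has $z_1'>-1$.
In total, the objective grows by more than
\[
\alpha(p+q)-\alpha2^{1-\alpha}\bigl(p+(2^\alpha-1)q\bigr)=\alpha(1-2^{1-\alpha})(p-q)\ge0 ,
\]
so $\sigma$ is no maximizer.
\end{proof}

This completes the proof of Theorem~\ref{thm}.
For $\log_25\le\alpha<2000$, the theorem places the size of a smallest counterexample between $7$ and $14$, but we have not determined it, and the constant $2000$ is not optimized.
The answer is not always the smaller of $14$ and $\lfloor2^\alpha\rfloor+3$.
For $\alpha=4$ and the twelve points $x=(0,3,3,3,3,3,11,11,11,11,11,14)$, the right-hand side of \eqref{eq:diff} equals $154>0$.
The exact exponents at which sorting becomes exact for $n=7,\dots,13$ remain to be found.

\end{document}
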